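# Sharp thresholds for monotone solution paths of the ℓ1-penalized least-squares problem with a random dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Soussen, Brie, Idier and Wang showed that the support of the LASSO solution grows monotonically along the solution path when the inverse Gram matrix is diagonally dominant. Their simulations indicate that tall random matrices have this property. We determine how tall an $m\times n$ matrix with i.i.d. subgaussian entries has to be. For zero-mean entries the sharp threshold is $m\sim(2/\pi)n^2$. For entries with nonzero mean it is $m\sim 2c\,n^2\log n$, with an explicit constant $c\ge1$ that depends on the distribution and on whether the columns are normalized. Without normalization, $c$ depends only on the ratio of the variance to the squared mean, and it has infinitely many phase transitions, which accumulate at the ratio $4/3$. We also give limit laws and lower-order terms at the threshold.

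## I. Introduction

Given a dictionary $A\in\mathbb R^{m\times n}$ of full column rank and an observation $y\in\mathbb R^m$, the penalized form of the LASSO is

$$u^*(\lambda)=\arg\min_u\ \tfrac12\|y-Au\|^2+\lambda\|u\|_1,\qquad\lambda>0.\tag{1}$$

The **solution path** $\lambda\mapsto u^*(\lambda)$ is piecewise linear, and the homotopy algorithm follows it from large to small $\lambda$. The path can have exponentially many pieces [2]. If no entry ever leaves the support, it has at most $n+1$.

Duan et al. [1] proved that no entry leaves when $(A^TA)^{-1}$ is diagonally dominant. They identified the strict form of this condition with the positive cone condition of Efron et al. [3]. Diagonal dominance also makes the LASSO agree with the Dantzig selector [4] and guarantees the strong screening rules [5].

In [1] the condition was tested on normal, uniform and Bernoulli matrices, with the conclusion that it holds for $m\gg n$. This suggests a question: **how many rows does a random dictionary need, and how does the number depend on the distribution?** The best bound we can extract from earlier work combines the coherence criterion of [1] with a theorem of Cai and Jiang [6]. It requires $16n^2\log n$ rows and applies only to zero-mean entries. We know of no earlier sharp threshold, and of no bound for nonzero mean.

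This paper finds the threshold for every subgaussian distribution. For the four distributions simulated in [1], the answers are as follows.

| Entries | Raw columns | Unit-norm columns |
|---|---|---|
| Standard normal | $\frac2\pi n^2$ | $\frac2\pi n^2$ |
| Uniform on $[0,1]$ | $6n^2\log n$ | $\frac{726}{245}n^2\log n$ |
| Bernoulli, $p=0.5$ | $\frac{20}9n^2\log n$ | $\frac{452}{225}n^2\log n$ |
| Bernoulli, $p=0.1$ | $2n^2\log n$ | $2n^2\log n$ |

When the mean is nonzero, the inverse of the expected Gram matrix has negative off-diagonal entries and is dominant by a relative margin of order only $1/n$. A row of the random inverse can lose this margin through a small row sum combined with $k$ entries of the wrong sign. The constants come from a competition among all values of $k$.

Sec. II treats nonzero mean and Sec. III treats zero mean. Sec. IV relates the results to other conditions, Sec. V considers penalties of total variation type, and Sec. VI concludes. Two approximation lemmas are proved in the Appendix.

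## II. Threshold for entries with nonzero mean

**Definition 1.** Row $i$ of a matrix $H$ is **diagonally dominant (DD)** if $h_{ii}\ge\sum_{j\ne i}|h_{ij}|$, and $H$ is DD if all its rows are. A dictionary is **monotone** if it has full column rank and, for every $y$, the number of nonzero entries of $u^*(\lambda)$ is nonincreasing in $\lambda$.

**Definition 2 (Notations).** The entries of $A$ are independent copies of a fixed nonconstant subgaussian variable $a$. In the **raw model** the dictionary is $A$. In the **normalized model** its nonzero columns are scaled to unit norm. In either model, $P(m,n)$ is the probability that the dictionary is monotone.

Limits are taken as $n\to\infty$, and $L=\log n$. The standard normal density, distribution function and upper tail are $\varphi,\Phi,\bar\Phi$. When $\mathbb Ea\ne0$ we put

$$\rho=\frac{\operatorname{Var}a}{(\mathbb Ea)^2},\qquad v=\operatorname{Var}\zeta(a),\qquad
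\zeta(a)=\begin{cases}\dfrac a{\mathbb Ea}-1&\text{(raw)},\\[2mm] \dfrac a{\mathbb Ea}-\dfrac{a^2}{2\mathbb Ea^2}-\dfrac12&\text{(normalized)}.\end{cases}$$

Thus $\mathbb E\zeta(a)=0$, and $v=\rho$ in the raw model.

**Lemma 1.** *A dictionary of full column rank is monotone if and only if $H=(A^TA)^{-1}$ is DD. Moreover, $P(m,n)$ is nonincreasing in $n$.*

*Proof.* Sufficiency is [1, Theorem 1]. Necessity is known for monotone coefficient profiles [3], [7], and we check it for the support size.

If row $i$ is not DD, choose $s\in\{\pm1\}^n$ with $s_i=1$ and $(Hs)_i<0$. Let $u^0$ be $s$ with entry $i$ set to zero, and let $y=A(u^0+Hs)$. Then $u(\lambda)=u^0+(1-\lambda)Hs$ satisfies $A^T(y-Au(\lambda))=\lambda s$. It is therefore optimal at $\lambda=1$, where it has $n-1$ nonzero entries, and at slightly larger $\lambda$, where it has $n$.

By [1, Lemma 1], deleting columns preserves the DD property of the inverse Gram matrix. This gives the last assertion. ∎

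**Remark 1.** Let $\tau_n$ be a linear combination of $L$, $\log L$ and $1$ with a positive coefficient of $L$. For every large $m$ there is an $n'$ with $m/n'^2=\tau_{n'}+o(1)$. Also $P(m,n)=0$ for $m<n$. By Lemma 1, it is enough to prove a threshold statement along $m/n^2=\tau_n+o(1)$, with $\tau_n$ slightly above or below the threshold.

For the rest of this section $\mathbb Ea\neq0$. Let $Z_i$ and $Z_{ij}=Z_{ji}$ $(i<j)$ be independent standard normal variables with indices in $\{1,\dots,n\}$. For $t>0$ define

$$F_i=\Big\{\sqrt v\,Z_i+2\sum_{j\ne i}(Z_{ij}-t)_+>\rho t\Big\},\qquad q=\Pr(F_1),\qquad Q(t)=\Pr(\text{no }F_i\text{ occurs}).$$

The event $F_i$ models the failure of row $i$, and $Z_{ij}>t$ models a positive entry $h_{ij}$.

**Lemma 2 (Gaussian reduction).** *Let $t=\sqrt m/n$ and $\delta=n^{-1/4}$. If $2L-4\log L\le t^2=O(L)$, then*

$$Q(t-\delta)-o(1)\le P(m,n)\le Q(t+\delta)+o(1).$$

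The proof is in the Appendix. Replacing $t$ by $t\pm\delta$ changes $t^2$ by $o(1)$, which affects none of the estimates below.

**Lemma 3.** *Let $f(z)=\Pr(F_1\mid Z_{12}=z)$. Then*

$$1-nq\le Q(t)\le\frac2{nq},\qquad 0\le Q(t)-(1-q)^n\le n^2\operatorname{Var}f(Z_{12}).$$

*Proof.* Given $Z_{12}$, the events $F_1$ and $F_2$ are independent, so their covariance is $\operatorname{Var}f(Z_{12})$. The variables $f(Z_{1j})-q$ are projections of $1_{F_1}-q$ on mutually orthogonal subspaces. Bessel's inequality gives $(n-1)\operatorname{Var}f(Z_{12})\le q$. The number of events that occur thus has mean $nq$ and variance at most $2nq$, which proves the first pair of bounds.

For the second pair we use Newman's argument for associated variables [8]. Put $\chi_i=1-1_{F_i}$. The variables $\chi_i$, $\prod_{j<i}\chi_j$ and $\sum_{j<i}\chi_j-\prod_{j<i}\chi_j$ are all nonincreasing in the $Z$'s. Harris's inequality gives

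$$0\le\operatorname{Cov}\Big(\chi_i,\prod_{j<i}\chi_j\Big)\le\sum_{j<i}\operatorname{Cov}(\chi_i,\chi_j).$$

Induction on $i$ completes the proof. ∎

The main result is expressed through the numbers

$$c_k=\frac{(k+1)(v+4k)}{(\rho+2k)^2}=1+\frac{(k+1)\Delta-(\rho-2)^2}{(\rho+2k)^2},\qquad \Delta=v+4-4\rho,\tag{2}$$

for integers $k\ge0$. Note that $c_k\to1$ as $k\to\infty$.

**Theorem 1.** *Suppose $\mathbb Ea\ne0$, and put*

$$c=\sup_{k\ge0}c_k\quad\text{if }v<2\rho,\qquad c=\max(1,v/\rho^2)\quad\text{if }v\ge2\rho.$$

*For every $\varepsilon>0$, $P(m,n)\to1$ if $m\ge(2c+\varepsilon)n^2\log n$, and $P(m,n)\to0$ if $m\le(2c-\varepsilon)n^2\log n$.*

*Proof.* By Remark 1 and Lemmas 2 and 3, it suffices to show that $nq\to0$ above the threshold and $nq\to\infty$ below it. We estimate $q$ in two ways.

*(1) Counting sets of entries.* The event $F_1$ occurs exactly when some $J\subset\{2,\dots,n\}$ satisfies

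$$U_J:=\frac{\sqrt vZ_1+2\sum_{j\in J}Z_{1j}}{\sqrt{v+4k}}>t\sigma_k,\qquad k=|J|,\quad\sigma_k=\frac{\rho+2k}{\sqrt{v+4k}}.$$

The empty set is omitted if $v=0$. Since $U_J$ is standard normal and $\sigma_k^2=(k+1)/c_k$,

$$nq\le\sum_kT_k,\qquad T_k:=\frac{n^{k+1}}{k!}\bar\Phi(t\sigma_k)\le n^{(k+1)(1-t^2/(2Lc_k))}.\tag{3}$$

Conversely, suppose $v<2\rho$ and $n\bar\Phi(t)\to0$, and fix $k$. For $j\in J$, the variable $Z_{1j}-2U_J/\sqrt{v+4k}$ is independent of $U_J$, is centered, and has variance at most $1$. On $\{U_J>t\sigma_k\}$,

$$\frac{2U_J}{\sqrt{v+4k}}>t\,\frac{2\rho+4k}{v+4k},$$

and the last fraction exceeds $1$. So, given $U_J>t\sigma_k$, the set $\{j:Z_{1j}>t\}$ equals $J$ with probability tending to $1$. These events are disjoint for different $J$, and hence

$$nq\ge(1-o(1))T_k.\tag{4}$$

For $k=0$, the bound $nq\ge T_0$ holds for every $v>0$.

*(2) Exponential moments.* Put $W=t\big(\sqrt vZ_1/2+\sum_{j>1}(Z_{1j}-t)_+\big)$, so that $F_1=\{W>\rho t^2/2\}$. Let

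$$M(w)=\int_0^\infty e^{wz-z^2/2}\,dz=\frac{\Phi(w)}{\varphi(w)}.$$

Direct integration gives

$$\log\mathbb Ee^{\theta W}=\frac{v\theta^2t^2}8+(n-1)\log\big(1-\bar\Phi(t)+\varphi(t)M((\theta-1)t)\big).\tag{5}$$

If $t^2=2L-3\log L-\log(4\pi\alpha^2)+o(1)$ with $\alpha>0$, then $n\bar\Phi(t)\sim\alpha L$. Since $M(-w)\sim1/w$ as $w\to\infty$, in that case

$$\frac1L\log\mathbb Ee^{\theta W}\to\Lambda(\theta):=\frac{v\theta^2}4+\frac{\alpha\theta}{1-\theta}\qquad(\theta<1).\tag{6}$$

By Markov's inequality, (6) implies that $W/L\to\Lambda'(\theta)$ in probability under the law tilted by $e^{\theta W}$.

*(3) Above the threshold.* Let $t^2/(2L)\to c'>c$. If $v<2\rho$, then (3) bounds $nq$ by a geometric series that tends to $0$. If $v\ge2\rho$, take $\theta=2\rho/v\le1$ in (5). The last term is $o(1)$ because $c'>1$, so $q\le(1+o(1))e^{-\rho^2t^2/(2v)}=o(1/n)$.

*(4) Below the threshold.* If $c>1$, let $t^2/(2L)\to c'\in(1,c)$. Choose $k$ with $c_k>c'$, taking $k=0$ if $v\ge2\rho$. Then $T_k\to\infty$, and (4) gives $nq\to\infty$. If $c=1$, use (6) with $\alpha>\rho$. Then $W/L\to\Lambda'(0)=\alpha$ in probability, so $q\to1$. ∎

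**Remark 2 (Infinitely many phases).** In the raw model $\Delta=4-3\rho$, so $c=1$ exactly when $\rho\ge4/3$. For $\rho<4/3$, rearranging (2) shows that $c_k\ge c_{k-1}$ if and only if

$$\frac{4-3\rho}{2-\rho}\le\frac\rho{\rho+2k}+\frac\rho{\rho+2k-2}.$$

The left side decreases from $2$ to $0$ on $(0,4/3)$. The right side increases with $\rho$ and decreases to $0$ with $k$. Equality therefore defines points

$$2\sqrt2-2=\rho_1<\rho_2<\cdots\uparrow4/3.$$

We have $c=1/\rho$ on $(0,\rho_1]$ and $c=c_k$ on $[\rho_k,\rho_{k+1}]$. Every $k$ is thus decisive for some distribution. For Bernoulli entries the transitions accumulate at $p=3/7$.

**Remark 3.** The uniform, Bernoulli$(0.5)$ and Bernoulli$(0.1)$ laws have $\rho=\frac13,1,9$. After normalization they have $v=\frac1{30},\frac14,\frac94$. For the first two laws the maximizers are $k=0,1$ in the raw model and $k=1,7$ in the normalized model. The third law has $\Delta<0$ in both models. This gives the last three rows of the table.

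The next theorem describes the transition on the scale $n^2$. Its hypothesis always holds in the raw model, and it holds in all the examples of Remark 3.

**Theorem 2.** *Suppose $\mathbb Ea\ne0$ and $0<v<2\rho$.*

*(i) If $\Delta>0$, let $k$ be the largest maximizer of $c_k$. Then $P(m,n)\to\exp(-e^{-x})$ whenever $x\in\mathbb R$ and*

$$\frac m{n^2}=2cL-\frac c{k+1}\Big[\log\big(4\pi(k+1)(k!)^2L\big)-2x\Big]+o(1).$$

*(ii) If $\Delta=0$, put $\gamma=(2\rho-v)/4$ and*

$$\tau_n=2L-\log L-\log(4\pi\beta_0^2),\qquad\beta_0=\gamma\max_{w>0}\frac{w\varphi(w)}{\Phi(w)}.$$

*(iii) If $\Delta<0$, put*

$$\tau_n=2L-3\log L-\log(4\pi\alpha_0^2),\qquad\alpha_0=\max_{0<\theta<1}(1-\theta)\Big(\rho-\frac{v\theta}4-\frac1\theta\Big).$$

*In cases (ii) and (iii), for every $\varepsilon>0$, $P(m,n)\to1$ if $m/n^2\ge\tau_n+\varepsilon$, and $P(m,n)\to0$ if $m/n^2\le\tau_n-\varepsilon$.*

*Proof.* *(i)* By (2), $c>1$, there are finitely many maximizers, and the other $c_j$ stay bounded away from $c$. By (3), the nonmaximizers contribute $o(1)$ to $\sum_jT_j$.

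The relation $\bar\Phi(z)\sim\varphi(z)/z$ gives $T_k\to e^{-x}$. For a maximizer $j<k$ it gives $T_j=O\big(L^{(j+1)/(2k+2)-1/2}\big)=o(1)$. Hence $nq\to e^{-x}$ by (3) and (4). By Lemma 3, it remains to show that $n^2\operatorname{Var}f(Z_{12})\to0$.

The function $f$ is nondecreasing and equals a constant $f_0$ on $(-\infty,t]$. With $z_*=2\sqrt L$,

$$\operatorname{Var}f(Z_{12})\le\mathbb E(f(Z_{12})-f_0)^2\le f(z_*)\Pr(F_1,\ Z_{12}>t)+\bar\Phi(z_*).\tag{7}$$

The last term is $o(n^{-2})$. Since $c\ge c_1$, we have $(\rho+2)t\ge(2-o(1))\sqrt{(v+4)L}$. As $v>0$, the number $\rho t-2(z_*-t)_+$ is at least a positive multiple of $\sqrt L$. So for some $\eta>0$,

$$f(z_*)\le n\bar\Phi(t)+\bar\Phi\Big(\frac{\rho t-2(z_*-t)_+}{\sqrt v}\Big)\le n^{-\eta}.$$

Finally, let $N$ count the $j$ with $Z_{1j}>t$. Then $\Pr(N>L)\le(n\bar\Phi(t))^L\le n^{-\eta L}$, and

$$(n-1)\Pr(F_1,\ Z_{12}>t)=\mathbb E[N1_{F_1}]\le Lq+n^{1-\eta L}=O(L/n).$$

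Thus (7) is $o(n^{-2})$.

*(ii)* Let $t^2=2L-\log L-\log(4\pi\beta^2)+o(1)$ with $\beta>0$. Then $n\bar\Phi(t)\to\beta$, $n\varphi(t)\sim\beta t$ and $ne^{-t^2/2}=e^{o(t)}$. Take $\theta=1+w/t$ in (5) and use $\rho-v/4=1$. Markov's inequality gives

$$\log(nq)\le t\big(\beta M(w)-\gamma w\big)+o(t).$$

If $\beta<\beta_0$, the bracket is negative for some $w$, so $nq\to0$.

If $\beta>\beta_0$, the bracket is positive for every real $w$. Choose $w$ with $\beta M'(w)=\gamma$, which is possible because $M'$ increases from $0$ to $\infty$. Put $k=\lfloor\beta M(w)t\rfloor$. Let $Y$ be a sum of $k$ independent variables with density $e^{wz-z^2/2}/M(w)$ on $(0,\infty)$, so that $\mathbb EY=\gamma t+O(1)$. Keeping only the outcomes in which exactly $k$ of the $Z_{1j}$ exceed $t$, we get

$$q\ge\binom{n-1}k\Phi(t)^{n-1-k}\big(\varphi(t)M(w)\big)^k\;\mathbb E\Big[e^{-(t+w)Y}\,\bar\Phi\Big(\frac{\rho t-2Y}{\sqrt v}\Big)\Big].$$

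By Stirling's formula, the factor before the expectation is $e^{k+o(t)}$. By the Berry–Esseen theorem, $|Y-\gamma t|\le t^{1/4}$ with probability of order $t^{-1/4}$. On this event the integrand is $n^{-1}e^{-\gamma wt+o(t)}$, because $\rho t-2Y\sim vt/2$ and

$$tY+\frac{(\rho t-2Y)^2}{2v}=\frac{t^2}2+\frac2v(Y-\gamma t)^2.$$

Hence $\log(nq)\ge t(\beta M(w)-\gamma w)-o(t)\to\infty$.

*(iii)* Since $\rho-v/4>1$, we have $0<\alpha_0<\rho$. Take $t$ as in (6) and put $I=\max_{0\le\theta<1}(\rho\theta-\Lambda(\theta))$. For $0<\theta<1$,

$$\rho\theta-\Lambda(\theta)-1=\frac\theta{1-\theta}\Big[(1-\theta)\Big(\rho-\frac{v\theta}4-\frac1\theta\Big)-\alpha\Big].$$

If $\alpha<\alpha_0$, then $I>1$, and Markov's inequality gives $q\le n^{-I+o(1)}=o(1/n)$.

If $\alpha_0<\alpha<\rho$, then $I<1$. Given $\eta>0$, choose $\theta\in(0,1)$ with $\Lambda'(\theta)=\rho+\eta$. Under the tilted law, $\rho+\eta/2<W/L<\rho+2\eta$ with probability tending to $1$. Undoing the tilt gives

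$$q\ge n^{\Lambda(\theta)-\theta(\rho+2\eta)+o(1)}\ge n^{-I-2\eta+o(1)}.$$

For small $\eta$ this shows that $nq\to\infty$.

In (ii) and (iii), Remark 1 and Lemmas 2 and 3 complete the proof. ∎

## III. Threshold for entries with zero mean

When the mean is zero, all the entries of a row share in its failure, and the distribution no longer affects the threshold.

**Lemma 4.** *Suppose $\mathbb Ea=0$ and $m\asymp n^2$, and fix $r$. One can couple $A$ with independent standard normal variables $Z_{ij}$ $(i\le r<j\le n)$ so that the following holds outside an event of probability smaller than any power of $n$. The dictionary has full column rank, and for each $i\le r$, with $S_i=\sum_{j>r}|Z_{ij}|$, row $i$ of its inverse Gram matrix is DD if $S_i\le\sqrt m-n^{1/4}$ and is not DD if $S_i\ge\sqrt m+n^{1/4}$.*

The proof is in the Appendix.

**Theorem 3.** *Suppose $\mathbb Ea=0$. In both models, $P(m,n)\to\exp(-e^{-x})$ whenever $x\in\mathbb R$ and*

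$$\sqrt m=\sqrt{\tfrac2\pi}\,n+\sqrt{\big(1-\tfrac2\pi\big)\,n\,\big(2L-\log(4\pi L)+2x+o(1)\big)}.$$

*In particular, for every $\varepsilon>0$, $P(m,n)\to1$ if $m\ge(2/\pi+\varepsilon)n^2$, and $P(m,n)\to0$ if $m\le(2/\pi-\varepsilon)n^2$.*

*Proof.* The variables $|Z_{ij}|$ have mean $\sqrt{2/\pi}$, variance $1-2/\pi$ and exponential moments. Cramér's moderate deviation theorem says that the standardized sum has tail $(1+o(1))\bar\Phi(z)$ for $0\le z=o(n^{1/6})$. Thus

$$\Pr(S_i>\sqrt m\pm n^{1/4})\sim e^{-x}/n.$$

The $S_i$ are independent, so by Lemma 4 the first $r$ rows all fail with probability $(1+o(1))(e^{-x}/n)^r$. By exchangeability, the $r$th factorial moment of the number of failing rows tends to $e^{-rx}$ for every $r$. This number therefore converges in law to a Poisson variable with mean $e^{-x}$.

For the last assertion, fix $x$ and choose $n'$ so that $(m,n')$ lies in the stated window. Compare $n$ with $n'$ by Lemma 1, and let $x\to\pm\infty$. ∎

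## IV. Connection with other conditions

### A. Connection with the coherence condition

For unit-norm columns, a mutual coherence $\mu\le1/(2n-3)$ implies monotonicity [1, Sec. III-A]. This is the limiting case of the condition of Donoho and Tsaig [9].

For zero-mean entries and $m$ polynomial in $n$, Cai and Jiang [6] show that $\mu\sqrt{m/\log n}\to2$ in probability. The coherence condition therefore begins to hold at $m\sim16n^2\log n$. By Theorem 3, it overestimates the number of rows by a factor $8\pi\log n$.

For nonzero mean, the inner product of two normalized columns tends to $1/(1+\rho)$. The coherence condition then fails with probability tending to $1$, however large $m$ is.

### B. Connection with the positive cone condition

The positive cone condition is equivalent to strict diagonal dominance of the inverse Gram matrix [1, Sec. III-B], and it is preserved when columns are deleted. The errors in the proofs of Lemmas 2 and 4 are of smaller order than the allowances $\delta$ and $n^{1/4}$. So both lemmas, and Theorems 1–3, also hold for the positive cone condition.

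### C. Connection with positivity of linear systems

In the raw model, the term $k=0$ asks only that $(A^TA)^{-1}\mathbf 1$ have no negative entry. Bizeul and Najim [10] found a logarithmic threshold of this kind for a different random linear system. Remark 2 shows that this one obstruction determines the constant $c$ exactly when $\rho\le2\sqrt2-2$.

## V. Threshold for penalties of total variation type

Duan et al. also consider

$$\mathbf x^*(\lambda)=\arg\min_{\mathbf x}\ \tfrac12\|y-\mathbf x\|^2+\lambda\|D\mathbf x\|_1.$$

Call $D$ monotone if it has full row rank and, for every $y$, the number of nonzero entries of $D\mathbf x^*(\lambda)$ is nonincreasing in $\lambda$.

**Corollary 1.** *Let $D=A^T$, with $A$ as in the raw model. If $\mathbb Ea=0$, the probability that $D$ is monotone obeys Theorem 3. If $\mathbb Ea\ne0$, it tends to $0$ for every sequence $m=m(n)$.*

*Proof.* By [1, Lemma 2], $D\mathbf x^*(\lambda)$ solves (1) for the dictionary $D^T(DD^T)^{-1}$, with $y$ projected onto its range. By Lemma 1, a full-rank $D$ is monotone exactly when $DD^T=A^TA$ is DD. This property passes to principal submatrices.

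If $\mathbb Ea=0$, the coupling (12) below gives the conclusion of Lemma 4 directly for $A^TA/m=I+E$. The proof of Theorem 3 then applies.

If $\mathbb Ea\ne0$, we may assume $m\ge n$. Fix an integer $n_0>\rho+2$. The leading $n_0\times n_0$ block of $A^TA/m$ converges in probability to $(\mathbb Ea)^2(\rho I+\mathbf 1\mathbf 1^T)$, which is not DD. ∎

## VI. Conclusion

An i.i.d. subgaussian dictionary has monotone LASSO paths for all observations only when its number of rows is at least quadratic in its number of columns. The threshold is $(2/\pi)n^2$ for every zero-mean law. Any nonzero mean adds a logarithmic factor, with a constant given by Theorem 1. The results are asymptotic, and the $\log\log n$ terms of Theorem 2 show that the leading constants are approached slowly.

## Appendix

Scale $a$ to have variance $1$, and put $\nu=\mathbb Ea$. Let $\Xi=A-\nu\mathbf 1\mathbf 1^T$ have columns $\xi_j$ and entries $\xi_{kj}$. Define

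$$E=\Xi^T\Xi/m-I,\qquad b=\Xi^T\mathbf 1/m,\qquad X_{ij}=-\sqrt m\,E_{ij}\quad(i\ne j).$$

In both lemmas $m=n^{2+o(1)}$. We write $U=\tilde O(n^s)$ if, for each $\varepsilon>0$, the probability of $|U|>n^{s+\varepsilon}$ is smaller than any power of $n$. For vectors and matrices this is meant uniformly over the entries.

We use two standard facts.

- A sum of $N$ independent centered variables with $L^p$ norms at most $B$ has $L^p$ norm at most $C_p\sqrt N B$, for $p\ge2$ (Marcinkiewicz–Zygmund). In particular, $E_{ij}$ and $b_j$ are $\tilde O(n^{-1})$.
- $\|E\|=\tilde O(n^{-1/2})$, and $\|\Xi\|$ is $O(\sqrt m)$ in every $L^p$ [11, Theorem 4.6.1].

Given columns $i\ne j$, the terms $E_{il}E_{lj}$ with $l\ne i,j$ are independent and have conditional mean $E_{ij}/m$. Their $L^p$ norms are $O(1/m)$. Hence $(E^2)_{ij}=\tilde O(n^{-3/2})$.

Let $\Gamma=I+E-bb^T$ if $\nu\ne0$, and $\Gamma=I+E$ if $\nu=0$. Expand $\Gamma^{-1}$ to second order about $I$. Since $\|bb^T\|=\tilde O(n^{-1})$ and $b_ib_j=\tilde O(n^{-2})$, the matrix $R=\Gamma^{-1}-I+E$ equals $E^2+\tilde O(n^{-3/2})$. Thus

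$$\Gamma^{-1}=I-E+R,\qquad R_{ij}=\tilde O(n^{-3/2})\ \ (i\ne j),\qquad R_{ii}=\tilde O(n^{-1}).\tag{8}$$

From now on $H=m(A^TA)^{-1}$. Put $d_j=1$ in the raw model, and $d_j^2=\sum_ka_{kj}^2/(m\mathbb Ea^2)$ with $d_j\geq0$ in the normalized model. Then $d_j=1+\tilde O(n^{-1})$. Row $i$ of the inverse Gram matrix of the dictionary is DD exactly when

$$h_{ii}d_i-\sum_{j\ne i}|h_{ij}|d_j=(Hd)_i-2\sum_{j\ne i}(h_{ij}d_j)_+\ \ge\ 0.\tag{9}$$

### A. Proof of Lemma 2

*Step 1: linearization.* Here $\rho=\nu^{-2}$. Put $g_j=m^{-1}\sum_k\zeta(a_{kj})=\tilde O(n^{-1})$ and $X_j=\sqrt m\,g_j$. Given column $i$, the terms $E_{ij}g_j$ with $j\ne i$ are independent with mean $\operatorname{Cov}(a,\zeta(a))\,b_i/m$. The terms $E_{ij}$ are independent with mean $0$. The moment inequality gives

$$Eg=\tilde O(n^{-3/2}),\qquad E\mathbf 1=\tilde O(n^{-1/2}),\qquad\mathbf 1^Tg=\tilde O(n^{-1/2}).\tag{10}$$

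Let $\bar a=\nu\mathbf 1+b$ be the vector of column means, so that $A^TA/m=\Gamma+\bar a\bar a^T$. With $z=\Gamma^{-1}\bar a$ and $\kappa=1+\bar a^Tz$, the Sherman–Morrison formula gives

$$H=\Gamma^{-1}-zz^T/\kappa,\qquad H\bar a=z/\kappa.$$

From (8) and (10) we obtain in turn

$$z=\nu\mathbf 1+\tilde O(n^{-1/2}),\quad\kappa=n\nu^2\big(1+\tilde O(n^{-1/2})\big),\quad z^Tg=\tilde O(n^{-1/2}),\quad Hg=g+\tilde O(n^{-3/2}).$$

In both models the definition of $\zeta$ gives $\bar a_j/\nu-g_j=(1+d_j^2)/2=d_j+\tilde O(n^{-2})$. Since $\|H\|\le\|\Gamma^{-1}\|=\tilde O(1)$, it follows that

$$Hd=\frac z{\nu\kappa}-g+\tilde O(n^{-3/2})=\frac\rho n\mathbf 1-g+\tilde O(n^{-3/2}).$$

Also $h_{ij}=-E_{ij}-1/n+\tilde O(n^{-3/2})$ for $i\ne j$. Therefore

$$\sqrt m\,(Hd)_i=\rho t-X_i+\tilde O(n^{-1/2}),\qquad\sqrt m\,h_{ij}d_j=X_{ij}-t+\tilde O(n^{-1/2}).\tag{11}$$

Let $\mathcal S(t')$ be the set of arrays $X$ with $X_i+2\sum_{j\ne i}(X_{ij}-t')_+\le\rho t'$ for every $i$. By (9) and (11), outside an event of probability $o(1)$,

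$$X\in\mathcal S(t-\delta)\ \Longrightarrow\ \text{the dictionary is monotone}\ \Longrightarrow\ X\in\mathcal S(t+\delta).$$

It remains to show that $\Pr(X\in\mathcal S(t'))=Q(t')+o(1)$ for $t'=t\pm\delta$.

*Step 2: reduction to few inequalities.* Put $K=\lceil L^3\rceil$, and let $\mathcal S_K(t')$ be the polyhedron defined by

$$X_i+2\sum_{j\in J}X_{ij}\le(\rho+2|J|)\,t'\qquad\text{for all }i\notin J,\ |J|\le K.$$

Membership in $\mathcal S(t')$ and in $\mathcal S_K(t')$ can differ only if some row has more than $K$ entries above $t'$.

Condition on a column $\xi_i$ with $\max_k|\xi_{ki}|\le n^{0.1}$ and $E_{ii}\le n^{-1/2}$. These bounds hold for all $i$ with probability $1-o(1)$. The $X_{ij}$ with $j\ne i$ are then independent. Since $\log\mathbb Ee^{s(a-\nu)}\le s^2/2+C|s|^3$ for $|s|\le1$, the Chernoff bound gives

$$\Pr(X_{ij}>t'\mid\xi_i)\le2e^{-t'^2/2}\le4L^2/n.$$

So row $i$ has more than $K$ such entries with probability at most $(4eL^2/K)^K=o(1/n)$. The same bound holds for the Gaussian array $(\sqrt vZ_i,Z_{ij})$. We may therefore replace $\mathcal S$ by $\mathcal S_K$ for both arrays.

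*Step 3: Gaussian comparison.* We use the following result of Chernozhukov, Chetverikov and Kato [12, Proposition 2.1]. Consider $m$ i.i.d. centered vectors in $\mathbb R^p$ and a number $B\ge1$. Suppose each coordinate $V$ satisfies

$$\mathbb EV^2\ge b_0>0,\qquad\mathbb E|V|^3\le B,\qquad\mathbb EV^4\le B^2,\qquad\mathbb Ee^{|V|/B}\le2.$$

Then their sum divided by $\sqrt m$ and the Gaussian vector with the same covariance give any rectangle probabilities that differ by at most $C(b_0)\big(B^2\log^7(pm)/m\big)^{1/6}$.

The array $X$ is $m^{-1/2}$ times the sum over $k$ of the i.i.d. centered arrays $(\zeta(a_{ki}),-\xi_{ki}\xi_{kj})$. Their distinct coordinates are uncorrelated, with variances $v$ and $1$. So $X$ has the covariance of $(\sqrt vZ_i,Z_{ij})$.

Apply the quoted result to the linear forms that define $\mathcal S_K(t')$, omitting the trivial ones with $J=\emptyset$ if $v=0$. The variances $v+4|J|$ are bounded below. We may take $B=O(K^3)$, and $\log p=O(KL)$. The error therefore tends to $0$. ∎

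### B. Proof of Lemma 4

*Step 1: coupling.* We use a special case of Zaitsev's Gaussian approximation under Bernstein's condition [13, Theorem 1.1], combined with Strassen's coupling theorem. Let $w_1,\dots,w_m\in\mathbb R^r$ be fixed vectors, and let $a_1,\dots,a_m$ be independent copies of $a$. For each $\eta>0$, the sum $\sum_ka_kw_k$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\eta$ with probability at most

$$C\exp\big(-\eta/(C\max_k\|w_k\|)\big).$$

Here $C$ depends only on $r$ and on the law of $a$.

Condition on the first $r$ columns. The vectors $(X_{ij})_{i\le r}$ for $j>r$ are independent sums of this form. They have $w_k=-(\xi_{ki})_{i\le r}/\sqrt m=\tilde O(n^{-1})$ and covariance $I+\tilde O(n^{-1})$. Taking $\eta=n^{-0.9}$, we obtain independent standard normal variables with

$$X_{ij}=Z_{ij}+\tilde O(n^{-0.9}),\qquad\text{hence}\qquad\sum_{j\ne i}|X_{ij}|=S_i+\tilde O(n^{0.1}).\tag{12}$$

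*Step 2: the effect of inversion.* Fix $i\le r$. Put $s_j=\operatorname{sgn}E_{ij}$ for $j\ne i$, and $s_i=0$. By (8), $|h_{ij}|=|E_{ij}|-s_jR_{ij}$ whenever $|E_{ij}|>|R_{ij}|$. Apart from a negligible event, this covers every $j\neq i$ with $|X_{ij}|>n^{-1/3}$. By (12), there are only $\tilde O(n^{2/3})$ other indices. Therefore

$$\sum_{j\ne i}|h_{ij}|=\sum_{j\ne i}|E_{ij}|-(Rs)_i+\tilde O(n^{-5/6}).\tag{13}$$

Here $R=E^2-E^3\Gamma^{-1}$ and $\|s\|\le\sqrt n$, so

$$(Rs)_i=U+\tilde O(n^{-1}),\qquad U=\sum_{\substack{j,l\ne i\\ j\ne l}}s_jE_{jl}E_{li}.$$

We bound $U$ by decoupling. Split the indices other than $i$ uniformly at random into two sets $J$ and $J'$. Then $U$ is the average over splittings of $4\langle V,V'\rangle/m$, where

$$V=\sum_{j\in J}s_j\xi_j,\qquad V'=\sum_{l\in J'}E_{li}\xi_l.$$

Fix a splitting. Given $\xi_i$, the vectors $s_j\xi_j$ with $j\in J$ are i.i.d. and independent of $V'$. Their conditional mean $\omega$ has norm at most $1$, because $\xi_j$ has identity covariance. Applying the moment inequality conditionally on $\xi_i$ and $V'$ gives

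$$\|\langle V,V'\rangle\|_{L^p}\le n\,\|\langle\omega,V'\rangle\|_{L^p}+C_p\sqrt n\,\big\|\,\|V'\|\,\big\|_{L^p}.$$

The first norm on the right is at most $\sum_l\|E_{li}\|_{L^{2p}}\|\langle\omega,\xi_l\rangle\|_{L^{2p}}=O(n/\sqrt m)=O(1)$. The second is $O(\sqrt n)$, since $\|V'\|\le\|\Xi\|\big(\sum_lE_{li}^2\big)^{1/2}$. Hence $\|U\|_{L^p}=O(n/m)$ for every $p$, and $U=\tilde O(n^{-1})$.

Finally, $h_{ii}$ and every $d_j$ equal $1+\tilde O(n^{-1})$. By (12) and (13), the left side of (9), multiplied by $\sqrt m$, equals $\sqrt m-S_i+\tilde O(n^{1/6})$. This proves the lemma. ∎

## References

[1] J. Duan, C. Soussen, D. Brie, J. Idier and Y.-P. Wang, "A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem," arXiv:1104.3792, 2011.

[2] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *Proc. ICML*, 2012.

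[3] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, "Least angle regression," *Ann. Statist.*, vol. 32, 2004.

[4] N. Meinshausen, G. Rocha and B. Yu, "Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig," *Ann. Statist.*, vol. 35, 2007.

[5] R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor and R. J. Tibshirani, "Strong rules for discarding predictors in lasso-type problems," *J. R. Stat. Soc. B*, vol. 74, 2012.

[6] T. T. Cai and T. Jiang, "Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices," *Ann. Statist.*, vol. 39, 2011.

[7] T. Hastie, J. Taylor, R. Tibshirani and G. Walther, "Forward stagewise regression and the monotone lasso," *Electron. J. Stat.*, vol. 1, 2007.

[8] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Math. Phys.*, vol. 74, 1980.

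[9] D. L. Donoho and Y. Tsaig, "Fast solution of ℓ1-norm minimization problems when the solution may be sparse," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] P. Bizeul and J. Najim, "Positive solutions for large random linear systems," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] V. Chernozhukov, D. Chetverikov and K. Kato, "Central limit theorems and bootstrap in high dimensions," *Ann. Probab.*, vol. 45, 2017.

[13] A. Yu. Zaitsev, "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions," *Probab. Theory Related Fields*, vol. 74, 1987.
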